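# On the outer functions for which the backtracking Gauss-Newton method converges fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gauss-Newton method with Armijo backtracking for minimizing $h\circ F$, where $h$ is a finite convex function with minima set $C$. We find necessary and sufficient conditions on $h$ for convergence at regular solutions to be Q-quadratic, Q-linear in $d(F(x^k),C)$, or of order $O(k^{-1/a})$, for all $F$ with locally Lipschitz derivative and all values of the parameters. The conditions involve only the shape of the sublevel sets of $h$. They remain necessary for each fixed choice of parameters if $C$ is a point, or if $C$ is polyhedral and the step tolerance $\eta$ exceeds 1. In a planar example, backtracking turns termination in two Newton steps into convergence of exact order $k^{-1/2}$ from an open set of initial points.

**Key words.** Gauss-Newton method – backtracking – regular point – sublevel sets – Maratos effect

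## 1. Introduction

Let $h:R^m\to R$ be a convex function with nonempty minima set $C$, normalized so that $\min h=0$, and let $F:R^n\to R^m$ have a locally Lipschitz derivative. We study the problem

$$(P)\qquad \min f(x):=h(F(x))$$

near regular solutions of the inclusion

$$F(x)\in C. \tag{1}$$

Womersley [13] obtained quadratic convergence of the Gauss-Newton method for (P) from strong uniqueness. Burke and Ferris [2] obtained it from regularity and weak sharp minima, both for the pure method and for a backtracking version. Li and Wang [9] then discovered that the pure method needs no hypothesis on $h$ beyond convexity. For the backtracking version they kept one, namely

$$\lim_{d(y,C)\to0}\ h(y)/d(y,C)^2=+\infty. \tag{2}$$

The theory of the pure method was refined in [4,8]. Fast convergence of linearized proximal methods, including versions with backtracking, was proved in [5,6] under weak sharp minima of order $p$. Global convergence of related methods is treated in [1,12].

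Condition (2) is not necessary, since it excludes least squares. This raises the question of what the line search really requires of $h$. It is well known that a merit function can reject good steps [10], that its choice matters for damped Newton methods [3], and that line searches can be redesigned accordingly; see [7] for a recent instance. However, the rate theorems for (P) cited above give sufficient conditions only, and we know of no description of the functions $h$ for which the standard rule works.

The purpose of this paper is to give that description. We first show that, for every convex $h$, a sequence with a regular cluster point converges to it. We then characterize the functions $h$ for which all such sequences, for all $F$ and all parameters, converge quadratically (Section 3), and those for which they converge linearly or at a given polynomial rate (Section 4). For example, $y_1^2+y_2^2$, $y_1^2+y_2^4$ and $y_1^2+y_2^6$ have worst-case rates quadratic, linear and $1/k$, respectively. Section 5 treats fixed parameters when $C$ is a point or a polyhedron. Section 6 exhibits sublinear convergence to a nonsingular zero of a quadratic map from an open set of initial points.

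Norms are Euclidean and $B$ is the closed unit ball. We write $r(y):=d(y,C)$ and $\alpha_+:=\max\{\alpha,0\}$. Quadratic and superlinear convergence are meant in the Q-sense.

## 2. Preliminaries

Let $D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ on $\Delta B$. The method of [2], which is Algorithm 2 of [9], is as follows. (The list of trial steps printed in [9] begins with $\gamma$; it must include $1$ for the quadratic rate.)

**Algorithm 1.** Fix parameters $\eta\ge1$, $\Delta\in(0,+\infty)$ and $c,\gamma\in(0,1)$, and a point $x^0$.

i) Stop if $0\in D_\Delta(x^k)$. Otherwise take $d^k\in D_\Delta(x^k)$ with $\|d^k\|\le\eta\, d(0,D_\Delta(x^k))$.

ii) Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$f(x^k+td^k)-f(x^k)\le ct\,[h(F(x^k)+F'(x^k)d^k)-f(x^k)]. \tag{3}$$

**Definition 1** [2]. *A point $\bar x$ is regular for (1) if no nonzero $v\in\ker F'(\bar x)^T$ satisfies $\langle v,w-F(\bar x)\rangle\le0$ for all $w\in C$.*

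**Proposition 1** ([2]; see [9, Proposition 1]). *Let $\bar x$ be regular. Then $F(\bar x)+F'(\bar x)d\in C$ for some $d$. If $F(\bar x)\in C$ and $\Delta>0$, there is $\beta>0$ such that, for all $x$ near $\bar x$, the inclusion $F(x)+F'(x)d\in C$ has a solution in $\Delta B$ and $d(0,D_\Delta(x))\le\beta r(F(x))$.*

For a sequence generated by Algorithm 1 we write $y^k=F(x^k)$, $r_k=r(y^k)$ and $w^k=y^k+F'(x^k)d^k$. When $w^k\in C$, the test (3) reads $f(x^k+td^k)\le(1-ct)h(y^k)$.

**Theorem 1.** *Let an infinite sequence $\{x^k\}$ generated by Algorithm 1 have a regular cluster point $\bar x$. Then $\bar y:=F(\bar x)\in C$ and $x^k\to\bar x$. There is $K\ge1$ such that, for large $k$ and all $t\in[0,1]$, we have $r_k>0$, $w^k\in C$ and*

$$F(x^k+td^k)=(1-t)y^k+tw^k+e^k(t),\quad \|w^k-y^k\|\le Kr_k,\quad \|e^k(t)\|\le Kt^2r_k^2, \tag{4}$$

$$(1-Kt_k)r_k\le r_{k+1}\le(1-t_k/2)r_k, \tag{5}$$

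$$r_k/K\le\|x^k-\bar x\|\le Kr_k,\qquad \|y^k-\bar y\|\le Kr_k. \tag{6}$$

*Proof.* Suppose $F(\bar x)\notin C$. By Proposition 1 and convexity, the continuous function

$$\theta(x)=f(x)-\min_{\|d\|\le\Delta}h(F(x)+F'(x)d)$$

is positive at $\bar x$. For $x^k$ near $\bar x$ we have $f(x^k+td^k)\le f(x^k)-t\theta(x^k)+Mt^2$, with $M$ independent of $k$. So $t_k$ is bounded away from zero for these $k$, and $f$ drops by a fixed amount infinitely often. This contradicts $f\ge0$.

Thus $\bar y\in C$. Let $N$ be a small ball about $\bar x$ on which Proposition 1 applies. If $x^k\in N$, then $w^k\in C$ and $\|d^k\|\le\eta\beta r_k$, and $r_k>0$ because the algorithm does not stop. Taylor's formula gives (4). Since $r$ is convex and 1-Lipschitz,

$$r_{k+1}\le(1-t_k)r_k+Kt_k^2r_k^2\le(1-t_k/2)r_k$$

when $N$ is small enough. Hence

$$\|x^{k+1}-x^k\|\le\eta\beta t_kr_k\le2\eta\beta(r_k-r_{k+1}).$$

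Once an iterate is close enough to $\bar x$, all later iterates therefore remain in $N$, and the sequence has finite length. Its limit is $\bar x$, and $\|x^k-\bar x\|\le2\eta\beta r_k$. The remaining inequalities follow, after enlarging $K$, from the Lipschitz continuity of $F$ on $N$. □

**Definition 2.** *A regular sequence at $\bar y\in C$ is a sequence as in Theorem 1 with $F(\bar x)=\bar y$, generated for some $n$, some $F$ and some values of the parameters.*

From now on $\bar y\in C$ is fixed. By (6), the points $y^k$ of a regular sequence approach $\bar y$ within one of the nontangential regions

$$\Omega_K:=\{y\notin C:\ \|y-\bar y\|\le Kr(y)\},\qquad K\ge1.$$

The triangle inequality shows that

$$y\in\Omega_K,\ \ \|y'-y\|\le r(y)/2\quad\Longrightarrow\quad r(y')\ge r(y)/2,\ \ y'\in\Omega_{3K}. \tag{7}$$

To construct regular sequences we use a converse of (4). A *$K$-move* from $y\notin C$ is a pair $(w,e)\in C\times R^m$ with $\|w-y\|\le Kr(y)$ and $\|e\|\le K^2r(y)^2$. Its *outcome* is the point

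$$y(t)=(1-t)y+tw+t^2e,$$

where $t$ is the largest of $1,\gamma,\gamma^2,\dots$ with $h(y(t))\le(1-ct)h(y)$. If $y\in\Omega_K$ and $y_j\to\bar y$, then for large $j$ the pair $(\bar y,y_j-\bar y)$ is a $K$-move from $y$ with outcome $y_j$. We call it a *jump*.

**Lemma 1.** *Let $K\ge1$ and $\eta\ge4K$. Let $y^0,y^1,\dots$ lie outside $C$, each $y^{k+1}$ being the outcome of a $K$-move from $y^k$, and let $r(y^0)\le\min\{1/(4K^2),\Delta/(3K)\}$. Then $y^k=F(x^k)$ for a convergent sequence generated by Algorithm 1, with the same step sizes, for the map*

$$F(\xi,u,\lambda)=\xi+\lambda u,\qquad(\xi,u,\lambda)\in R^m\times R^m\times R.$$

*Every point is regular for this map.*

*Proof.* The derivative of $F$ is onto everywhere, which gives regularity. Put $x^0=(y^0,0,0)$. Suppose $x^k=(\xi,u,\lambda)$ satisfies $F(x^k)=y^k$ and $\|u\|+|\lambda|\le1$, and let $(w,e)$ be the move. Define $d$ by

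$$d_\lambda=Kr_k,\qquad d_u=e/(Kr_k),\qquad d_\xi=w-y^k-\lambda d_u-d_\lambda u.$$

Then $y^k+F'(x^k)d=w$, $F(x^k+td)=y(t)$ and $\|d\|\le\sqrt6Kr_k\le\Delta$. So $d\in D_\Delta(x^k)$.

Every $d'\in D_\Delta(x^k)$ satisfies $r_k\le\|F'(x^k)d'\|\le\sqrt2\|d'\|$. Thus $\|d\|\le4K\|d'\|$, and $d$ is an admissible choice in step i).

As before, $r_{k+1}\le(1-t_k/2)r_k$, so $\sum t_kr_k\le2r_0$. Hence $\|u\|+|\lambda|$ never exceeds $4Kr_0\le1$, which completes the induction. The same bound shows that $\{x^k\}$ has finite length. □

## 3. Quadratic convergence

**Definition 3.** *Condition* (Q) *holds at $\bar y$ if for every $K\ge1$ there is $\delta>0$ such that $h(z)<h(y)$ whenever*

$$y\in\Omega_K,\qquad r(y)\le\delta,\qquad\|z-\bar y\|\le Kr(y),\qquad r(z)\le Kr(y)^2.$$

**Theorem 2.** *The following are equivalent.*

a) *Condition* (Q) *holds at $\bar y$.*

b) *Every regular sequence at $\bar y$ has $t_k=1$ for all large $k$.*

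c) *Every regular sequence at $\bar y$ converges quadratically.*

d) *Every regular sequence at $\bar y$ converges superlinearly.*

*Proof.* Assume a), take $K$ from Theorem 1, and put $z=w^k+e^k(1)/(1-c)$. For large $k$, (4) and (6) give

$$y^k\in\Omega_K,\qquad\|z-\bar y\|\le3Kr_k,\qquad r(z)\le Kr_k^2/(1-c).$$

So $h(z)<h(y^k)$ by (Q). Since $F(x^k+d^k)=(1-c)z+cw^k$, convexity yields $f(x^k+d^k)<(1-c)h(y^k)$. This proves b).

If $t_k=1$, then $r_{k+1}\le Kr_k^2$ by (4). So b) implies c) by (6), and clearly c) implies d).

Now suppose that (Q) fails. There are $K\ge1$, points $y_j\in\Omega_K$ with $\rho_j:=r(y_j)\to0$, and points $z_j$ such that

$$\|z_j-\bar y\|\le K\rho_j,\qquad r(z_j)\le K\rho_j^2,\qquad h(z_j)\ge h(y_j). \tag{8}$$

Take $\gamma\le1/(6K)$ and $\eta\ge12K$. Let $w$ be the projection of $z_j$ on $C$, and put $e=z_j-w$. Then $\|w-\bar y\|\le K\rho_j$, so $(w,e)$ is a $2K$-move from $y_j$.

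Its unit step leads to $z_j$ and is rejected. For large $j$ its outcome $y'$ therefore satisfies

$$\|y'-y_j\|\le\gamma(2K\rho_j+K\rho_j^2)\le\rho_j/2.$$

By (7), $r(y')\ge\rho_j/2$ and $y'\in\Omega_{3K}$. We can thus jump from $y'$ to some $y_{j'}$ with $j'>j$, and repeat.

Starting with a large $j$, Lemma 1 turns these $3K$-moves into a regular sequence at $\bar y$ with $r_{k+1}\ge r_k/2$ infinitely often. By (6), d) fails. □

*Remark.* Thus the conclusion of [9, Theorem 2] holds for a given $h$ if and only if (Q) holds at every point of $C$. Condition (2) implies (Q) because $h$ is locally Lipschitz. But (Q) also holds for every convex $h=\varphi\circ r$ with $\varphi$ strictly increasing, however flat.

When $C=\{0\}$, let $r_{\rm in}(\epsilon)$ and $r_{\rm out}(\epsilon)$ be the radii of the largest ball about $0$ inside $\{h\le\epsilon\}$ and of the smallest ball about $0$ containing it. Then (Q) says exactly that

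$$r_{\rm out}(\epsilon)^2=o(r_{\rm in}(\epsilon))\qquad(\epsilon\downarrow0).$$

## 4. Linear and sublinear convergence

When (Q) fails, the rate is decided by how closely the supporting hyperplanes of the sublevel sets pass by $C$.

**Definition 4.** *Let $a\ge0$. Condition* (A$_a$) *holds at $\bar y$ if for every $K\ge1$ there are $\delta,\sigma>0$ such that*

$$\langle g,y-w\rangle\ge\sigma\|g\|\,r(y)^{2+a}$$

*whenever $y\in\Omega_K$, $r(y)\le\delta$, $g\in\partial h(y)$, $w\in C$ and $\|w-\bar y\|\le Kr(y)$.*

The vectors $g/\|g\|$ are the unit outer normals of $\{h\le h(y)\}$ at $y$. So this condition, like (Q), depends only on the family of sublevel sets. For $C=\{0\}$ it says that the cosine of the angle between $g$ and $y$ is at least $\sigma\|y\|^{1+a}$ near $0$.

**Theorem 3.** *For $a\ge0$ the following are equivalent.*

a) *Condition* (A$_a$) *holds at $\bar y$.*

b) *Every regular sequence at $\bar y$ satisfies $\liminf t_k/r_k^a>0$.*

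c) *Every regular sequence at $\bar y$ satisfies*

$$\limsup r_{k+1}/r_k<1\quad\text{if }a=0,\qquad\qquad\|x^k-\bar x\|=O(k^{-1/a})\quad\text{if }a>0.$$

Necessity rests on the next lemma, which uses nothing about the step-size rule except descent.

**Lemma 2.** *Let $y^0\notin C$, $w\in C$, $g\in\partial h(y^0)$, $v=g/\|g\|$ and $p=\langle v,y^0-w\rangle$. Suppose that, for $0\le i<N$,*

$$y^{i+1}=(1-t_i)y^i+t_iw+\mu_it_i^2v,\qquad 0<t_i\le1,\quad\mu_i\ge\mu>0,\quad h(y^{i+1})\le h(y^0).$$

*Then $\sum_{i<N}t_i\le Np/\mu$.*

*Proof.* Put $\phi_i=\langle v,y^i-w\rangle$. The subgradient inequality gives $\phi_i\le\phi_0=p$. Hence

$$\mu t_i^2\le\phi_{i+1}-\phi_i+t_i\phi_i\le\phi_{i+1}-\phi_i+t_ip.$$

Summing, we get $\mu\sum t_i^2\le p\sum t_i$. Now use $(\sum t_i)^2\le N\sum t_i^2$. □

*Proof of Theorem 3.* Assume a), and take $K$ from Theorem 1. Let $k$ be large and $0<t\le1/(4K)$. Write $y=y^k$, $w=w^k$, $e=e^k(t)$ and $z=F(x^k+td^k)$.

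By (4), $\|z-y\|\le r_k/2$. By (6) and (7), $r(z)\ge r_k/2$, $z\in\Omega_{4K}$ and $\|w-\bar y\|\le4Kr(z)$. Take $g\in\partial h(z)$ and put $p=\langle g,z-w\rangle$. Then $p\ge h(z)$, and (A$_a$) gives

$$p\ge\sigma\|g\|(r_k/2)^{2+a}.$$

Suppose also that $t\le\tau r_k^a$, where $\tau=(1-c)\sigma/(2^{2+a}K)$. Then $\|g\|\|e\|\le(1-c)tp$. Since $(1-t)(y-z)=t(z-w)-e$, the subgradient inequality at $z$ gives

$$(1-t)(h(y)-h(z))\ge tp-\|g\|\|e\|\ge ctp\ge ct\,h(z).$$

Therefore

$$h(z)\le\frac{1-t}{1-t+ct}\,h(y)\le(1-ct)h(y),$$

and $t$ passes the test. Thus $t_k\ge\gamma\min\{1/(4K),\tau r_k^a\}$, which proves b).

By b) and (5), $r_{k+1}\le(1-\tau'r_k^a)r_k$ for some $\tau'>0$ and all large $k$. For $a=0$ this is c). For $a>0$ it gives $r_{k+1}^{-a}\ge r_k^{-a}+a\tau'$, and c) follows from (6).

Finally, suppose that (A$_a$) fails. There are $K\ge1$, points $y_j\in\Omega_K$ with $\rho_j=r(y_j)\to0$, normalized subgradients $v_j$ of $h$ at $y_j$, and points $w_j\in C$ such that

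$$\|w_j-\bar y\|\le K\rho_j,\qquad\langle v_j,y_j-w_j\rangle=\sigma_j\rho_j^2,\qquad0<\sigma_j=o(\rho_j^a). \tag{9}$$

For large $j$, start at $y_j$ and repeat the move $(w_j,\rho_j^2v_j)$. From any point of $y_j+(\rho_j/2)B$ this is a $5K$-move, and a step of size $t$ has length at most $3K\rho_jt$.

By Lemma 2, the first $i$ step sizes sum to at most $i\sigma_j$. By induction, the outcomes of the first

$$N_j=\lfloor1/(6K\sigma_j)\rfloor$$

moves all lie in $y_j+(\rho_j/2)B$. By (7) we can then jump to a later point $y_{j'}$ and repeat.

With $\eta\ge20K$, Lemma 1 gives a regular sequence at $\bar y$. For infinitely many $j$ it has an index $k_j\ge N_j$ with $r_{k_j}\ge\rho_j/2$. If $a>0$, then $k_jr_{k_j}^a\to\infty$, and c) fails by (6). If $a=0$, the step size at $y_j$ is at most $\sigma_j\to0$, and c) fails by (5). □

**Corollary 1.** *Suppose $\alpha r(y)^s\le h(y)\le\alpha'r(y)^q$ near $\bar y$, where $\alpha,\alpha'>0$ and $1\le q\le s$. Then* (Q) *holds at $\bar y$ if $s<2q$, and* (A$_a$) *holds with $a=s/q-2$ if $s\ge2q$.*

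*Proof.* If $s<2q$ and $y,z$ are as in Definition 3, then $h(z)\le\alpha'K^qr(y)^{2q}<\alpha r(y)^s$ for small $r(y)$.

Next let $y,g,w$ be as in Definition 4, and put $v=g/\|g\|$ and $p=\langle v,y-w\rangle>0$. The point $z=w+pv$ is near $\bar y$ and satisfies $\langle g,z-y\rangle=0$. Hence $\alpha'p^q\ge h(z)\ge h(y)\ge\alpha r(y)^s$. □

*Remark.* The upper bound with $q=1$ always holds. So quadratic growth gives linear convergence, and growth of order $s>2$ gives the rate $k^{-1/(s-2)}$. These two consequences also follow from Theorem 1 and the classical step-size estimate in the proof of [1, Theorem 4.1]. That estimate uses a Lipschitz constant of $h$ in place of the local normal, and it is not sharp in general.

*Example 1.* Let $h(y)=\sum_i|y_i|^{s_i}$ with $1\le q=s_1\le\dots\le s_m=s$. The case $q=1$, $s<2$ is [9, Example 1]. Corollary 1 applies, and its conclusions are exact.

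Indeed, let $s\ge2q$ and $y=(\tau^{s/q},0,\dots,0,\tau)$ with $\tau\downarrow0$. The point $z=(2^{1/q}\tau^{s/q},0,\dots,0)$ has $h(z)=h(y)$ and $\|z\|\le2\tau^2$, so (Q) fails. The subgradient $g=(q\tau^{s-s/q},0,\dots,0,s\tau^{s-1})$ satisfies $\langle g,y\rangle\le(1+s/q)\|g\|\tau^{s/q}$, so (A$_a$) fails for $0\le a<s/q-2$.

Thus the worst-case rate is quadratic if $s<2q$, and linear but not superlinear if $s=2q$. If $s>2q$ it is $O(k^{-q/(s-2q)})$, and this exponent is best possible.

*Example 2.* Growth exponents do not determine the rate. For $l=2,4$ let

$$h_l(y)=(y_1+y_2^l)_++\|y\|^{10},\qquad y\in R^2.$$

On a small circle of radius $\rho$, both functions have minimum $\rho^{10}$ and maximum of order $\rho$. The subgradients are $g=\theta(1,ly_2^{l-1})+10\|y\|^8y$, where $\theta\in[0,1]$, and $\theta=0$ if $y_1+y_2^l<0$. If $y_1+y_2^l\ge0$ and $y$ is small, then

$$y_1+ly_2^l\ge\max\{|y_1|,y_2^l\}\ge\|y\|^l/4.$$

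It follows that $\langle g,y\rangle\ge\|g\|\|y\|^l/8$ near $0$, which is (A$_{l-2}$). So $h_2$ always gives at least linear convergence, while $h_4$ gives $O(k^{-1/2})$. Theorem 5 shows that the latter rate is attained.

## 5. Fixed parameters

The counterexamples above use a large $\eta$ and, for Theorem 2, a small $\gamma$. In two basic cases this can be avoided.

**Theorem 4.** *Theorems 2 and 3 remain true if regular sequences are restricted in either of the following ways.*

a) *$C$ is a single point, the parameters are fixed arbitrarily, $n=m$ and $F'(\bar x)=I$.*

b) *$C$ is polyhedral, the parameters are fixed arbitrarily with $\eta>1$, and $F$ is quadratic.*

In case a), the method near $\bar x$ is the ordinary damped Newton method, with no freedom in the choice of direction. Adapting a function to prescribed iterates is a familiar way to build counterexamples; compare [11].

*Proof.* Only the counterexamples need to be rebuilt. We may assume $\bar y=0$, and we start from the data (8) or (9).

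**a)** Here $\rho_j=\|y_j\|$. In case (8), let $v_j$ be a normalized subgradient of $h$ at $z_j$. Choose a smooth $\chi:R\to[0,1]$ that equals $1$ on $[1/8,2]$ and vanishes outside $[1/16,3]$, and put

$$G_j(x)=5K\chi(\|x\|/\rho_j)\|x\|^2v_j,\qquad\Phi_j(x)=x+G_j(x).$$

By scaling, $\|G_j''\|\le L$ with $L$ independent of $j$. For large $j$ there is $\xi_j=y_j+O(\rho_j^2)$ with $\Phi_j(\xi_j)=y_j$.

Consider the class of maps $\Phi$ with $\Phi(0)=0$, $\Phi'(0)=I$ and $(L+1)$-Lipschitz derivative. There is $\delta>0$, uniform over this class, with the following properties. If $0<\|x\|\le\delta$, then $\Phi(x)\ne0$, $\Phi'(x)$ is invertible, and $D_\Delta(x)$ consists of the Newton direction $d=-x+O(\|x\|^2)$. Moreover,

$$\|x+td\|\le\|x\|\quad(0\le t\le1),\qquad\|x+td\|\ge\tfrac{1-\gamma}2\|x\|\quad(0\le t\le\gamma). \tag{10}$$

*The slow phase.* Let $j$ be large, $\rho_j/2\le\|x\|\le3\rho_j/2$, and let $d$ be the Newton direction of $\Phi_j$ at $x$. Then

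$$\Phi_j(x+td)=(1-t)\Phi_j(x)+5K\big[t^2\|d\|^2-(1-\chi)\|x+td\|^2\big]v_j,$$

where $\chi$ is evaluated at $\|x+td\|/\rho_j$. If $\chi\ne1$, then $\|x+td\|<\rho_j/8$ and $t\|d\|>3\rho_j/8$. So the bracket is always at least $\frac89t^2\|d\|^2\ge t^2\rho_j^2/5$. Thus

$$\Phi_j(x+td)=(1-t)\Phi_j(x)+\mu t^2v_j\qquad\text{with }\mu\ge K\rho_j^2.$$

Start the method for $\Phi_j$ at $\xi_j$. In case (8) we have $\mu\ge\|z_j\|\ge\langle v_j,z_j\rangle$, so $h(\mu v_j)\ge h(z_j)\ge h(y_j)$. The unit step is rejected, and by (10) the next iterate has norm at least $\frac{1-\gamma}2\|\xi_j\|$.

In case (9), a step of size $t$ has length at most $2\rho_jt$. Lemma 2 and induction show that the first $\lfloor1/(8\sigma_j)\rfloor$ steps stay in the shell $\rho_j/2\le\|x\|\le3\rho_j/2$, and that the first step size is at most $\sigma_j$.

As in Sections 3 and 4, it now suffices to find one map whose sequence runs through infinitely many of these slow phases.

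*Gluing.* We construct smooth maps

$$F_l=I+\sum_{i\le l}G_{j_i}+\sum_{i<l}H_i,$$

where the $G_{j_i}$ have disjoint supports, and each $H_i$ vanishes near $0$ and satisfies $\|H_i''\|\le2^{-i}$. All these maps belong to the class above. Take $j_1$ large and $x^0=\xi_{j_1}$.

Suppose $F_l$ has been constructed. By (10) and Theorem 1, an infinite sequence for $F_l$ starting at $x^0$ would converge to $0$. But $F_l$ is the identity near $0$, where a unit step reaches $0$ exactly. So the sequence is finite and ends at $0$. Let $\hat x$ be its last nonzero iterate. By (10) the last step is a unit step, so $F_l(\hat x)=F_l'(\hat x)\hat x$.

Let $S$ be the finite set of nonzero iterates and trial points. Choose a smooth compactly supported $\psi$ that equals $1$ near $\hat x$ and vanishes near $0$ and near $S\setminus\{\hat x\}$. For $j>j_l$ put

$$H_l(x)=\psi(x)W(x-\hat x),\qquad W=-\frac{F_l'(\hat x)\,\xi_j(\xi_j-\hat x)^T}{\|\xi_j-\hat x\|^2}.$$

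Since $W\to0$ as $j\to\infty$, we can choose $j=j_{l+1}$ so large that:

- $\|H_l''\|\le2^{-l}$;
- $h(y_j)\le(1-c)h(F_l(\hat x))$;
- the ball $3\rho_jB$ misses $S$ and the supports of $\psi$ and $F_l-I$.

Then $F_{l+1}=F_l+H_l+G_j$ has the same values as $F_l$ on $S$, and the same derivatives on $S\setminus\{\hat x\}$. Its sequence is therefore unchanged up to $\hat x$. At that point,

$$F_{l+1}'(\hat x)(\xi_j-\hat x)=-F_{l+1}(\hat x),$$

so the unit step leads to $\xi_j$, and it is accepted. The slow phase follows, because $F_{l+1}=\Phi_j$ on $3\rho_jB$.

The maps $F_l$ converge in $C^1$ on bounded sets to a map $F$ in the same class. The values and derivatives used in any given step are the same for all large $l$. Hence the sequence for $F$ contains all the slow phases, and by (10) it converges to $0$.

**b)** Near $0$, the set $C$ coincides with the closed convex cone $T$ that it generates. So $2w\in C$ for every small $w\in C$. This gives $h(w+e)\le\frac12h(2e)$, and also $\langle g,y\rangle\le2\langle g,y-w\rangle$ for $g\in\partial h(y)$. We may therefore assume $\|z_j\|\le2K\rho_j^2$ in (8), and $w_j=0$ in (9).

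Repeat the constructions of Theorems 2 and 3, using the move $(0,z_j)$ in the first, and making each jump to a sufficiently late $y_j$. Every move from an iterate $y$ now has $w=0$ and $\|e\|\le4K\|y\|^2$. Every iterate has the form $\theta y_j+O(\rho_j^2)$ with $\min\{1-\gamma,1/2\}\le\theta\le1$. Since $r$ is positively homogeneous near $0$, the rejected unit step gives $r_{k+1}\ge\frac{1-\gamma}2r_k$, with no restriction on $\gamma$.

It remains to realize these moves with the given $\eta>1$. Along a subsequence, $y_j/\|y_j\|\to\bar v\notin T$. Choose $b$ with $\langle b,\bar v\rangle=1$ and $\langle b,\cdot\rangle\le0$ on $T$. If the first index $j$ is large, all iterates satisfy $\|y\|\le2\langle b,y\rangle$. Put

$$F(\xi,u,\lambda)=J\xi+M\lambda u,\qquad J=(bb^T+\epsilon^2I)^{-1/2},$$

and start with $u=0$, $\lambda=0$. A move $(0,e)$, with $e\neq0$, is realized by

$$d_\lambda=\sqrt{\|e\|/M},\qquad d_u=e/(Md_\lambda),\qquad d_\xi=-J^{-1}(y+M\lambda d_u+Md_\lambda u).$$

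As in Lemma 1, the path has length $O(\|y^0\|)$, so $u$ and $\lambda$ stay small. With $o(1)$ referring to $y^0\to0$, uniformly along the sequence,

$$\|d\|^2\le\big(1+4\epsilon^2+32K/M+o(1)\big)\langle b,y\rangle^2.$$

On the other hand, $\|Jb\|\le1$. So every $d'$ with $y+F'(x)d'\in C$ satisfies

$$\langle b,y\rangle\le\|F'(x)^Tb\|\,\|d'\|\le(1+o(1))\|d'\|.$$

Choose $\epsilon$ small, then $M$ large, and then $y^0$ small. Then $d$ is admissible for the given $\eta$ and $\Delta$. □

*Remark.* We do not know whether the conditions remain necessary for each fixed choice of parameters outside these two cases.

## 6. Slow convergence from an open set

The maps in Theorem 4 a) were tailored to a single sequence. We now show that sublinear convergence can also occur for a quadratic map, with exact Newton directions, from an open set of initial points. Let $\nu\ge1$ and

$$F(x)=(x_1+x_2^2,\ x_2),\qquad h(y)=(y_1+y_2^4)_+^{\nu}+\|y\|^{10\nu}.$$

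Then $C=\{0\}$ and $\det F'\equiv1$. The pure Newton method reaches $0$ from any point in at most two steps. Taking $\nu$ large gives $h$ any prescribed finite order of smoothness.

**Theorem 5.** *For every choice of parameters there is $\delta>0$ with the following property. If*

$$0<x_2^0<\delta,\qquad-2(x_2^0)^4<x_1^0+(x_2^0)^2<-(x_2^0)^4,$$

*then Algorithm 1 generates an infinite sequence such that $\sqrt k\,\|x^k\|$ lies between two positive constants for all $k\ge1$.*

*Proof.* For $y=F(x)$ write $u=y_2$ and $E=y_1+u^4$. Along the Newton direction,

$$y(t)=\big((1-t)y_1+t^2u^2,\ (1-t)u\big),\qquad E(t)=(1-t)E+t^2u^2-tu^4\pi(t), \tag{11}$$

where $\pi(t)=(1-t)(3-3t+t^2)=3-6t+O(t^2)$ and $0\le\pi\le3$ on $[0,1]$.

If $\|y\|\le1-c$, then $\|y(t)\|\le(1-ct)\|y\|$. So $t$ passes the test whenever $E(t)_+\le(1-t)E_+$. For small $u$ this covers all $t\le u^2$, and hence

$$t_k\ge\gamma u_k^2. \tag{12}$$

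For small $\delta$ we prove the following by induction on $k$:

1. $0<u_k<\delta$ and $E_k\ge-u_k^4$;
2. $E_i\le0$ for some $i\ge0$ with $k-2\le i\le k$;
3. $t_j\le3u_j$ for $j<k$.

These hold for $k=0$. Assume that they hold up to $k$, and write $u=u_k$. For the index $i$ in (2) of this list, we have $\|y^i\|\le2u_i\le4u$. Descent then gives

$$E_j\le h(y^i)^{1/\nu}=\|y^i\|^{10}=O(u^{10})\qquad(j\ge i). \tag{13}$$

In particular $|y_1^k|\le2u^4$. Thus $d^k$ is the Newton direction, and (11) and (12) apply. By (11) and (13), $t_k^2u^2\le4u^4+O(u^{10})$. So $t_k\le3u$, $0<u_{k+1}<u$, and $u_{k+1}^4\ge u^4(1-12u)$.

If $E_k\ge-u^4/2$, then $E_{k+1}\ge-u^4/2-9u^5\ge-u_{k+1}^4$. If $E_k<-u^4/2$, then every $t\le u/2$ has $E(t)\le0$ and passes the test. In that case $t_k\ge\gamma u/2$, and

$$E_{k+1}\ge-u^4+\gamma^2u^4/4-9u^5\ge-u_{k+1}^4.$$

This proves the first and third assertions for $k+1$.

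Suppose the second assertion fails for $k+1$. Then $k\ge2$, and $E_{k-1},E_k,E_{k+1}$ are all positive. By (13) they are $O(u^{10})$. For $j=k-1,k$, divide the recursion in (11) by $t_ju_j^2\ge\gamma u_j^4$. We obtain $t_j=u_j^2\pi(t_j)+O(u^6)$, and hence

$$t_j=3u_j^2-18u_j^4+O(u^6).$$

Since $u_k^2=u_{k-1}^2(1-t_{k-1})^2=u_{k-1}^2-6u^4+O(u^6)$, it follows that

$$t_k/t_{k-1}=1-6u^2+O(u^4)\in(\gamma,1).$$

This is impossible, because both step sizes are powers of $\gamma$. The induction is complete.

Now $x_1^k=O(u_k^2)$, so $\|x^k\|$ is comparable to $u_k$. By (12), $u_{k+1}\le u_k(1-\gamma u_k^2)$, and so $u_k=O(k^{-1/2})$.

For the lower bound put $b_k=y_1^k/u_k$. Then $|b_k|\le2u_k^3$, and (11) gives $b_{k+1}-b_k\ge t_k^2u_k$. Therefore

$$\sum_{j\ge k}t_j^2u_j\le2u_k^3.$$

Let $N$ be the least number with $u_{k+N}\le u_k/2$. Over these $N$ steps, $\sum t_j\ge1/2$ and $\sum t_j^2\le4u_k^2$. The Cauchy-Schwarz inequality gives $N\ge1/(16u_k^2)$.

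Given a large $j$, apply this to the first $k$ with $u_k\le1/(4\sqrt j)$. Then $N\ge j$, and so

$$u_j>u_k/2\ge u_{k-1}/4>1/(16\sqrt j).\qquad\square$$

## References

1. Burke, J.V., Engle, A. (2018): Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218
2. Burke, J.V., Ferris, M.C. (1995): A Gauss-Newton method for convex composite optimization. Math. Program. **71**, 179–194
3. Deuflhard, P. (2004): Newton Methods for Nonlinear Problems. (Springer, Berlin)
4. Ferreira, O.P., Gonçalves, M.L.N., Oliveira, P.R. (2013): Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition. SIAM J. Optim. **23**, 1757–1783
5. Hu, Y., Li, C., Wang, J., Yang, X., Zhu, L. (2023): Linearized proximal algorithms with adaptive stepsizes for convex composite optimization with applications. Appl. Math. Optim. **87**, Article 52
6. Hu, Y., Li, C., Yang, X. (2016): On convergence rates of linearized proximal algorithms for convex composite optimization with applications. SIAM J. Optim. **26**, 1207–1235
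7. Lee, C.-p., Wright, S.J. (2026): Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
8. Li, C., Ng, K.F. (2007): Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization. SIAM J. Optim. **18**, 613–642
9. Li, C., Wang, X. (2002): On convergence of the Gauss-Newton method for convex composite optimization. Math. Program. **91**, 349–356
10. Maratos, N. (1978): Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. Thesis, University of London
11. Mascarenhas, W.F. (2014): The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276
12. Pauwels, E. (2016): The value function approach to convergence analysis in composite optimization. Oper. Res. Lett. **44**, 790–795
13. Womersley, R.S. (1985): Local properties of algorithms for minimizing nonsmooth composite functions. Math. Program. **32**, 69–89
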